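# The Optimal Convergence Rate of Tail Task Risk Minimization in Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail task risk minimization trains a meta learner on its hardest tasks by minimizing the conditional value-at-risk (CVaR) of the adaptation loss. Lv et al. [1] cast the method as a Stackelberg game and gave a convergence rate that is local, asymptotic, and requires the exact tail distribution. This work determines the global rate when tasks can only be sampled. For smooth nonconvex losses with a Lipschitz distribution function, $\Theta(\varepsilon^{-3})$ loss and gradient evaluations are necessary and sufficient to reach an $\varepsilon$-stationary point of the unsmoothed population CVaR. No logarithmic factor appears. For each fixed confidence level $\alpha\ge1/2$, the bounds also match in every other parameter. For the exact iteration of [1], we remove the requirement that curvature dominate the leader's feedback and sharpen the contraction factor.

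## 1 Introduction

A meta learner that adapts well on average can still fail on difficult tasks. Wang et al. [2] address this with a two-stage strategy: estimate a quantile of the task losses, then update the model on the tasks above it. Lv et al. [1] interpret the stages as a leader and a follower. Their convergence theorem [1, Theorem 4.1] gives the follower's asymptotic contraction factor

$$\|I-\lambda\nabla^2_{\theta\theta}\mathcal F(q_*,\theta_*)\|_2+\lambda\beta_q\beta_h, \tag{1}$$

provided that it is below one. Here $\lambda$ is the learning rate, and $\beta_q\beta_h$ measures the leader's feedback on the gradient.

**Existing limitations.** The theorem (i) assumes that the iterates converge, (ii) needs the curvature to exceed the feedback, and (iii) gives both players exact population quantities. It therefore does not bound the cost of training. With sampled tasks, the best rate we know for the unsmoothed nonconvex objective is $O(\varepsilon^{-4})$. Standard variance reduction does not apply, because a task's gradient contribution jumps when the task enters or leaves the tail.

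**Primary contributions.** Let $G$ and $L$ be the Lipschitz and smoothness constants of the loss, $\beta$ a bound on its density, and $\Delta$ the initial gap. Define

$$N_*=\frac{\Delta G}{\varepsilon^3}\max\Big\{L,\;G\sqrt{\frac{\beta L}{1-\alpha}}\Big\}.$$

1. We give a leader–follower method that reaches an $\varepsilon$-stationary point with $O(N_*/(1-\alpha))$ evaluations in expectation (Theorem 4.2). This is the main result.
2. We prove that every randomized algorithm needs $\Omega(N_*)$ evaluations, even if it stores and reuses tasks (Theorem 4.3).
3. We improve (1) for the exact iteration itself (Theorem 4.1).

## 2 Literature Review

### 2.1 Meta Learning

MAML [3] minimizes the average loss after adaptation, and its task-robust variant [4] minimizes the worst loss. The tail risk objective of [1, 2] lies between the two. Our analysis sees the meta learner only through its adaptation loss.

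### 2.2 Robustness & Convergence

Levy et al. [6] obtain optimal rates for convex CVaR. For nonconvex losses, Soma and Yoshida [7] and Jin et al. [8] smooth the objective, and [8] reaches a stationary point of the smoothed problem in $O(\varepsilon^{-4})$ evaluations. General stochastic gradient results [9, 10] give the same exponent without smoothing. That exponent is optimal for general weakly convex functions [11]. Ding et al. [12] analyze Langevin dynamics with the discontinuous CVaR gradient.

Under mean-squared smoothness, the optimal rate is $\varepsilon^{-3}$ [13, 14], and variance reduction has been applied to smooth robust objectives such as the Kullback–Leibler one [15]. CVaR violates this condition.

Our proofs borrow the following ideas.

- The rescaled threshold and the normalized final steps follow [8]. The inner control variate is that of SVRG [16].
- Dyadic trees of gradient differences appear in [17], and stored linearizations inside a small ball appear in [18].
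- Charging a sample only for queries that involve it is reminiscent of individual privacy accounting [19].
- The lower bound adapts the chain method of [14] and the dense hidden directions of Peng et al. [20]. Its Case II is essentially their mechanism. A related quadratic lifting is used for minimax problems in [21].

The main new ingredient is the task pool behind Proposition 2.

## 3 Preliminaries

**General notations.** Tasks $\tau$ are drawn from $p$, and $\ell(\theta,\tau)$ is the loss after adaptation from $\theta\in\mathbb R^d$. Fix $\alpha\in(0,1)$ and put $\gamma=1-\alpha$. Norms are Euclidean unless marked. Constants $c,C$, and those hidden by $O(\cdot)$ and $\Omega(\cdot)$ in the theorems and proofs, are absolute.

### 3.1 Risk Minimization Principles

The objective is $\Phi(\theta)=\mathrm{CVaR}_\alpha[\ell(\theta,\tau)]$. For $z=(\theta,s)\in\mathbb R^{d+1}$, define

$$m(z,\tau)=\ell(\theta,\tau)-Gs,\qquad \Psi(z)=Gs+\gamma^{-1}\mathbb E[m(z,\tau)_+].$$

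Then $\Phi(\theta)=\min_s\Psi(\theta,s)$, and the minimum is attained when $Gs$ is an $\alpha$-quantile [5].

**Assumption 1.**

1. *Each $\ell(\cdot,\tau)$ is $G$-Lipschitz with an $L$-Lipschitz gradient.*
2. *For every $\theta$, the distribution function of $\ell(\theta,\tau)$ is $\beta$-Lipschitz.*
3. *A starting point $z_0=(\theta_0,s_0)$ is given with $\Psi(z_0)-\inf\Phi\le\Delta$, where $\Delta\ge G^2/L$.*

The constants $G$ and $\beta$ are $\beta_\tau$ and $\beta_\ell$ in [1, Assumption 1]. We add smoothness and do not require bounded losses. If $0\le\ell\le\mathcal L_{\max}$, as in [1], item 3 holds with $Gs_0=\Delta=\mathcal L_{\max}$. Indeed, smoothness then gives $\|\nabla\ell\|^2\le L\mathcal L_{\max}$, so one may take $G^2\le L\Delta$.

Throughout, we use the length scale

$$R=\min\Big\{\frac GL,\sqrt{\frac{\gamma}{\beta L}}\Big\},\qquad\text{so that}\qquad N_*=\frac{\Delta G^2}{R\varepsilon^3}.$$

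### 3.2 Two-stage Strategies & Task Access

Let $\mathcal F(q,\theta)=\mathbb E_q[\ell(\theta,\tau)]$. The leader's best response $h(\theta)$ is $p$ conditioned on $\ell(\theta,\tau)>\mathrm{VaR}_\alpha(\theta)$. The iteration analyzed in [1] is

$$\theta_{t+1}=\theta_t-\lambda\nabla_\theta\mathcal F(h(\theta_t),\theta_t). \tag{2}$$

Assumption 2 of [1] asks that $h$ be $\beta_h$-Lipschitz and that $\nabla_\theta\mathcal F$ be $\beta_q$-Lipschitz in $q$, using the $L^1$ distance between distributions.

In the sampled setting, an algorithm draws independent tasks and learns about them only through *calls*. A call returns $\ell(\theta,\tau)$ and $\nabla\ell(\theta,\tau)$ for a chosen $\theta$ and any task drawn so far. Let $N$ be the number of tasks called. Let $N'$ be the number of *repeat calls*, meaning calls beyond the second on the same task. The total number of calls lies between $N+N'$ and $2N+N'$.

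## 4 Theoretical Investigations

### 4.1 The Stackelberg Game with Exact Responses

The first question is: ***Must the curvature dominate the leader's feedback?***

**Theorem 4.1 (Exact Responses).** *Under Assumption 1, Assumption 2 of [1] holds with $\beta_q=G$ and $\beta_h=4\beta G/\gamma$. Let $\kappa=\beta_q\beta_h$ for any valid pair of constants.*

*(i) If $0<\lambda\le1/(L+\kappa)$, then (2) satisfies $\min_{t<T}\|\nabla\Phi(\theta_t)\|^2\le2\Delta/(\lambda T)$.*

*(ii) Let $\theta_*$ be a fixed point of (2). Suppose that $\nabla^2_{\theta\theta}\mathcal F(h(\theta'),\theta)$ exists near $(\theta_*,\theta_*)$ and is continuous at that point, where its extreme eigenvalues are $0<\mu\le\Lambda$. If $0<\lambda<2/(\Lambda+\kappa)$, then (2) converges to $\theta_*$ from every sufficiently close start, with asymptotic factor at most*

$$\max\{1-\lambda\mu,\ \lambda(\Lambda+\kappa)-1\}.$$

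In this notation, (1) equals $\max\{1-\lambda(\mu-\kappa),\lambda(\Lambda+\kappa)-1\}$. Thus the requirement $\mu>\kappa$ becomes $\mu>0$.

### 4.2 Convergence Rate & Lower Bound

The central question is: ***How many evaluations does training require when the tail must be learned from samples?***

**Theorem 4.2 (Convergence Rate with Sampled Tasks).** *Under Assumption 1, let $0<\varepsilon\le LR$. Algorithm 1 returns $\hat\theta$ with $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\varepsilon$, using*

$$\mathbb EN=O(N_*/\gamma),\qquad \mathbb EN'=O(N_*).$$

*In particular, its expected number of calls is*

$$O\left(\frac{\Delta}{\varepsilon^3}\left[\frac{GL}{1-\alpha}+\frac{G^2\sqrt{\beta L}}{(1-\alpha)^{3/2}}\right]\right).$$

The guarantee is dimension-free. It concerns the population tail risk, so no generalization term has to be added.

**Theorem 4.3 (Lower Bound).** *There is an absolute $c>0$ with the following property. Let $\alpha\ge1/2$, $G^2\le L\Delta$ and $0<\varepsilon\le cRG^2/\Delta$. Any randomized algorithm that achieves $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\varepsilon$ on all instances of Assumption 1, in all dimensions, has $\mathbb E[\gamma N+N']\ge cN_*$ on some instance.*

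For fixed $\alpha\ge1/2$ and small $\varepsilon$, the optimal number of calls is therefore of order $N_*$. The weighted count $\gamma N+N'$ is $\Theta(N_*)$ uniformly in such $\alpha$.

### 4.3 Algorithmic Enhancements & Implementations

Write $\chi(z,\tau)=\mathbf 1\{m(z,\tau)>0\}$. Define the selected mass and the *turnover* by

$$P(z)=\mathbb E\chi(z,\tau),\qquad D(z,z')=\mathbb P\{\chi(z,\tau)\ne\chi(z',\tau)\}.$$

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^{d+1}$. The first proposition shows that large turnover creates room for descent. It is the source of the factor $\sqrt\beta$.

**Proposition 1 (Turnover).** *With $\bar z=\frac{z+z'}2+\frac{L\|z-z'\|^2}{8G}\mathbf e$,*

$$D(z,z')^2\le8\beta\gamma\Big[\Psi(z)+\Psi(z')-2\Psi(\bar z)+\tfrac L4\|z-z'\|^2\Big].$$

The second shows that turnover controls the error of tracking the gradient along an adaptive path.

**Proposition 2 (Gradient Tracking).** *Let $n=2^J\ge2$, $n\rho\le R$, and let $B\ge n$ be an integer. Let $z_0,\dots,z_{n-1}$ have steps of length at most $\rho$. Each $z_{k+1}$ may depend on the estimates $v_0,\dots,v_k$ and on randomness independent of the tracker's tasks. Algorithm 2 uses $O(B)$ tasks and $O(\gamma B)$ repeat calls in expectation, and*

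$$\frac1n\sum_{k<n}\mathbb E\|v_k-\nabla\Psi(z_k)\|^2\le\frac{C_0G^2}{\gamma^2B}\,\mathbb E\Big[P(z_0)+\sum_{k=1}^{n-1}D(z_{k-1},z_k)\Big]$$

*for an absolute constant $C_0\ge1$.*

A tree with fresh batches pays equally at all $J$ levels, and most of its tasks are discarded without crossing the threshold. Algorithm 2 keeps such tasks in a pool shared by all levels. Each pool element enters at most one increment, which keeps the increments conditionally unbiased.

## 5 Conclusion

Smooth nonconvex tail task risk minimization with bounded loss density has complexity $\Theta(\varepsilon^{-3})$, despite its discontinuous stochastic gradient. The optimal method modifies the two-stage strategy, and we do not claim this rate for the original mini-batch implementation. The lower bound uses unbounded losses. As $\alpha\to1$, a factor $1/(1-\alpha)$ remains between our bounds on the unweighted number of calls.

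## A Quick Guide to This Work

| Result | Objective | Access | Guarantee |
|---|---|---|---|
| [1, Theorem 4.1] | CVaR | Exact | Local linear rate if $\mu>\kappa$ |
| Theorem 4.1 | CVaR | Exact | Local linear rate if $\mu>0$, and a global rate |
| [8] | Smoothed CVaR | Samples | $O(\varepsilon^{-4})$ |
| [9, 10] applied to $\Psi$ | CVaR | Samples | $O(\varepsilon^{-4})$ |
| Theorems 4.2 and 4.3 | CVaR | Samples | $\Theta(\varepsilon^{-3})$ |

## B Pseudo Algorithms

The stochastic gradient of $\Psi$ is

$$g(z,\tau)=G\mathbf e+\gamma^{-1}\chi(z,\tau)\nabla m(z,\tau).$$

Set $\rho=\varepsilon/(120L)$, and let $n=2^J$ satisfy $R/(2\rho)<n\le R/\rho$. The other parameters are

$$K=n\Big\lceil\frac{\Delta}{nL\rho^2}\Big\rceil,\quad B=\Big\lceil\frac{11C_0G^2}{\gamma L^2\rho^2}\Big\rceil,\quad M=\frac{32G^2}{\gamma L^2R\rho},\quad \eta=\frac1{ML},\quad H=\frac{5G^2}{LR^2}.$$

**Algorithm 1: Meta-training with a tracked tail.**

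1. For $k=0,\dots,K-1$:
   - **Leader.** Obtain $v_k$ from Algorithm 2, which is restarted every $n$ rounds.
   - **Follower.** Set $w_1=z_k$. For $j=1,\dots,\lceil M\rceil$, draw a fresh $\tau_j$ and put $\zeta_j=g(w_j,\tau_j)-g(z_k,\tau_j)$. Let $w_{j+1}$ be the projection of $w_j-\eta(v_k+\zeta_j)$ onto the ball of radius $\rho$ about $z_k$.
   - Choose $z_{k+1}$ uniformly among $w_1,\dots,w_{\lceil M\rceil}$.
2. Choose $y_0$ uniformly among $z_0,\dots,z_{K-1}$. Put $n'=\lceil H/L\rceil$ and $\eta'=3\rho/(4n')$.
3. For $j=0,\dots,n'-1$, let $\hat g_j$ average $g(y_j,\cdot)$ over $B$ fresh tasks. Set $y_{j+1}=y_j-\eta'\hat g_j/\|\hat g_j\|$, with $0/0=0$.
4. Return the $\theta$-component of a uniform choice among $y_0,\dots,y_{n'-1}$.

To describe the tracker, index one run of it by $0,\dots,n-1$ and write $\chi_k=\chi(z_k,\cdot)$. A *node* $k\in\{1,\dots,n-1\}$ has *level* $\nu$ if $2^\nu$ is the largest power of two dividing it. Its parent is $k^-=k-2^\nu$. Split $g(z_k,\cdot)-g(z_{k^-},\cdot)=\varphi_k+\psi_k$ into a jump part and a smooth part:

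$$\varphi_k=\gamma^{-1}(\chi_k-\chi_{k^-})\nabla m(z_k,\cdot),\qquad \psi_k=\gamma^{-1}\chi_{k^-}\big(\nabla m(z_k,\cdot)-\nabla m(z_{k^-},\cdot)\big).$$

We use three definitions.

- A task is *active* at $k$ if $\chi_k(\tau)\ne\chi_{k^-}(\tau)$. No task is active at a nonpositive index.
- The *tier* of a task active at $k$ is the largest integer $0\le i\le\lfloor(J-\nu)/2\rfloor$ such that it is inactive at $k-l2^{\nu+1}$ for all $1\le l<2^i$.
- Node $k$ *claims* $(t,i,\tau)$ if $\tau$ is active at $k$ with tier $i$, and the integer $t$ satisfies $2^{\nu+i}\le k-t<2^{\nu+i+1}$.

For each active task, a node thus claims exactly $2^{\nu+i}$ values of $t$. They lie in $(-n,n)$ because $\nu+i+1\le J$.

**Algorithm 2: Gradient tracking with a task pool.**

1. For integers $-n<t<n$, $i\ge0$ and $r\ge1$, independently draw a Poisson number of tasks with mean
$$\lambda_{i,r}=(B/n)\,2^{-i/2}r^{-2}.$$
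Store each as an element $(t,i,r,\tau)$. Call it at $z_{\max(t,0)}$ when that point is available, and keep the linearization of $m(\cdot,\tau)$.
2. Let $v_0$ average $g(z_0,\cdot)$ over $B$ fresh tasks.
3. At node $k$ of level $\nu$, *use* and delete each element $(t,i,r,\tau)$ for which $k$ is the $r$-th node to claim $(t,i,\tau)$. Set
$$\hat\varphi_k=\sum_{\text{elements used at }k}\frac{\varphi_k(\tau)}{2^{\nu+i}\lambda_{i,r}}.$$
4. Let $\hat\psi_k$ average $\psi_k$ over $\lceil B2^{-3(J-\nu)/2}\rceil$ fresh tasks. Output $v_k=v_{k^-}+\hat\varphi_k+\hat\psi_k$.

Each element keeps a count of its claims. The signs needed to decide a claim are read from its stored linearization. A call is made only when the linearization error leaves a sign undetermined.

## C Expressions, Theorems & Proofs

### C.1 Basic Properties

The margin $m$ has no atom at zero, and $\|\nabla m\|\le\sqrt2G$. Dominated convergence gives $\nabla\Psi=\mathbb Eg$, whose last coordinate is $G(1-P/\gamma)$. Consequently,

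$$\mathbb E\|g-G\mathbf e\|^2\le\frac{2G^2P}{\gamma^2},\qquad \|\nabla\Psi\|\le G+\frac{\sqrt2GP}\gamma,\qquad \frac P\gamma\le1+\frac{\|\nabla\Psi\|}G. \tag{3}$$

Put $\mathrm d(z,z')=\mathbb E\|g(z,\tau)-g(z',\tau)\|$. The norm inside never exceeds $2G/\gamma$. Splitting the difference into its jump and smooth parts gives

$$\mathrm d(z,z')\le\frac{\sqrt2G}\gamma D(z,z')+\frac L\gamma P(z)\|z-z'\|,\qquad \mathbb E\|g(z,\tau)-g(z',\tau)\|^2\le\frac{2G}\gamma \mathrm d(z,z'). \tag{4}$$

A sign change requires $|m(z,\tau)|\le\sqrt2G\|z-z'\|$, so $D\le2\sqrt2\beta G\|z-z'\|$. Since $4\beta G^2/\gamma+L\le H$, (3) and (4) imply

$$\|\nabla\Psi(z')-\nabla\Psi(z)\|\le\big(H+L\|\nabla\Psi(z)\|/G\big)\|z'-z\|. \tag{5}$$

Next, $\mathcal F(h(\theta),\cdot)\le\Phi\le\Psi(\cdot,\mathrm{VaR}_\alpha(\theta)/G)$. The outer functions have the same value and gradient at $\theta$. Hence $\Phi$ is differentiable and

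$$\nabla\Phi(\theta)=\nabla_\theta\mathcal F(h(\theta),\theta). \tag{6}$$

The events $\{\ell>Gs\}$ and $\{\ell>\mathrm{VaR}_\alpha\}$ are nested, with masses $P$ and $\gamma$. Thus $\|\nabla\Phi-\nabla_\theta\Psi\|\le G|P-\gamma|/\gamma=|\partial_s\Psi|$, and

$$\|\nabla\Phi(\theta)\|\le\sqrt2\,\|\nabla\Psi(\theta,s)\|. \tag{7}$$

Finally, let $b\ge\frac L2\|w-y\|^2$ and $y'=y+(b/G)\mathbf e$. Smoothness gives $m(y,\tau)\ge m(w,\tau)+\langle\nabla m(w,\tau),y'-w\rangle$. Combining this with $m(y,\tau)_+\ge\chi(w,\tau)m(y,\tau)$ yields

$$\Psi(w)-\Psi(y)\le\langle\nabla\Psi(w),w-y'\rangle+b. \tag{8}$$

### C.2 Proof of Theorem 4.1

The value $\beta_q=G$ is valid because $\|\nabla\ell\|\le G$. The quantile is $G$-Lipschitz in $\theta$. A task in the tail at $\theta$ but not at $\theta'$ therefore satisfies

$$0<\ell(\theta,\tau)-\mathrm{VaR}_\alpha(\theta)\le2G\|\theta-\theta'\|.$$

These tasks have mass at most $2\beta G\|\theta-\theta'\|$. By symmetry, $\beta_h=4\beta G/\gamma$ is valid.

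By (6), iteration (2) is gradient descent on $\Phi$, and $\nabla\Phi$ is $(L+\kappa)$-Lipschitz. In case (i), each step decreases $\Phi$ by at least $\frac\lambda2\|\nabla\Phi(\theta_t)\|^2$. Summing proves (i).

For (ii), fix $0<\delta<\mu$. Choose a ball about $\theta_*$ such that, for $\theta,\theta'$ in it, the stated Hessian has spectrum in $[\mu-\delta,\Lambda+\delta]$. On this ball,

$$\Phi(\theta')\ge\mathcal F(h(\theta),\theta')\ge\Phi(\theta)+\langle\nabla\Phi(\theta),\theta'-\theta\rangle+\tfrac{\mu-\delta}2\|\theta'-\theta\|^2,$$

and $\nabla\Phi$ is $(\Lambda+\kappa+\delta)$-Lipschitz. In the interior, mollifications of $\Phi$ thus have Hessian spectrum in $[\mu-\delta,\Lambda+\kappa+\delta]$. Passing to the limit, the map $\theta\mapsto\theta-\lambda\nabla\Phi(\theta)$ has Lipschitz constant at most

$$\max\{1-\lambda\mu,\lambda(\Lambda+\kappa)-1\}+\lambda\delta.$$

For small $\delta$ it is a contraction fixing $\theta_*$. Letting $\delta\to0$ gives the asymptotic factor. ∎

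### C.3 Proof of Proposition 1

Write $m,m'$ for the margins at $z,z'$. Smoothness gives $m(\bar z,\tau)\le(m+m')/2$. The bracket in the proposition is therefore at least

$$\gamma^{-1}\mathbb E[m_++m'_+-(m+m')_+]=\gamma^{-1}\mathbb E\big[\min(|m|,|m'|)\mathbf 1\{\chi\ne\chi'\}\big].$$

The density bound gives $\mathbb P\{\chi\ne\chi',\ \min(|m|,|m'|)>u\}\ge D-4\beta u$. Integrating over $0\le u\le D/(4\beta)$ shows that the last expectation is at least $D^2/(8\beta)$. ∎

### C.4 Proof of Proposition 2

We use two standard facts about a Poisson process with finite intensity measure [22]. Its restrictions to disjoint sets are independent Poisson processes. The sum of a bounded vector function $f$ over its points has mean $\int f$ and total variance $\int\|f\|^2$, both integrals being against the intensity.

**Step 1: Unbiasedness.** Let $A_k$ be the set of all $(t,i,r,\tau)$ for which $k$ is the $r$-th claimant of $(t,i,\tau)$. These sets are disjoint, and $A_k$ is determined by $z_0,\dots,z_k$.

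Let $\mathcal H_k$ be generated by the restrictions of the pool to $A_1,\dots,A_{k-1}$ and by all randomness outside the pool used up to the choice of $z_k$. Inspecting unused elements does not affect the estimates, so $z_0,\dots,z_k$ are $\mathcal H_k$-measurable.

Given $\mathcal H_k$, the pool outside $A_1\cup\dots\cup A_{k-1}$ is Poisson with its original intensity. This follows by induction: $A_k$ is fixed given $\mathcal H_k$, and the restriction to $A_k$ is independent of the remainder.

Each active task has $2^{\nu+i}$ claimed values of $t$, each with exactly one value of $r$. Hence $\mathbb E[\hat\varphi_k\mid\mathcal H_k]=\int\varphi_k\,dp$, and

$$\operatorname{Var}(\hat\varphi_k\mid\mathcal H_k)\le\frac{2G^2n}{\gamma^2B}\int\sum_{(t,i,r):\,(t,i,r,\tau)\in A_k}\frac{2^{i/2}r^2}{4^{\nu+i}}\,dp(\tau). \tag{9}$$

The errors of $v_0$ and of the increments $\hat\varphi_k,\hat\psi_k$ are martingale differences, so their variances add. The error at node $k$ enters exactly the $2^\nu$ estimates $v_k,\dots,v_{k+2^\nu-1}$.

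**Step 2: Counting active nodes.** Fix the path and a task $\tau$. Call $k$ a *flip* if $\chi_k(\tau)\ne\chi_{k-1}(\tau)$, and let $F$ be the number of flips. Let $F_i$ be the number of nodes at which $\tau$ is active with tier $i$. We claim that

$$F_i\le(2i+8)F. \tag{10}$$

Each active node $k$ has a flip in $(k^-,k]$; choose one. These intervals are disjoint within a level. At most two levels have $\lfloor(J-\nu)/2\rfloor=i$, and together they contribute at most $2F$.

At any other level, a node $k$ of tier $i$ has its preceding active node at $k-l2^{\nu+1}$ for some $2^i\le l<2^{i+1}$. The two chosen flips bound a stretch of length between $2^\nu$ and $2^{\nu+i+2}$. Stretches at the same level have disjoint interiors.

Define $\omega(x)=\sum_a\min(1,a/x)$, summed over the gaps $a$ between consecutive flips. Every summand is nonincreasing in $x$, and $0\le\omega\le F$. The gaps in one stretch contribute at least $1$ to $\omega(2^\nu)$ and at most $1/2$ to $\omega(2^{\nu+i+3})$. So level $\nu$ has at most

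$$2\big[\omega(2^\nu)-\omega(2^{\nu+i+3})\big]$$

such nodes. The sum over $\nu$ telescopes to at most $2(i+3)F$, which proves (10).

**Step 3: Variance of the jump parts.** Fix $(t,i,\tau)$. Its claimants have strictly increasing levels. Indeed, the condition on $k-t$ makes the levels nondecreasing. Two claimants at the same level would be less than $2^{\nu+i}$ apart, contradicting the tier of the later one.

Writing these levels as $\nu_1<\nu_2<\cdots$, we obtain

$$\sum_r\frac{r^2}{2^{\nu_r+i}}\le\frac1{2^{\nu_1+i}}\sum_{r\ge1}\frac{r^2}{2^{r-1}}=\frac{12}{2^{\nu_1+i}}.$$

A node of level $\nu$ is the first claimant for at most $2^{\nu+i}$ values of $t$. Summing over $t$ therefore gives at most $12F_i$. By (9) and (10),

$$\frac1n\sum_k2^{\nu}\operatorname{Var}(\hat\varphi_k\mid\mathcal H_k)\le\frac{24G^2}{\gamma^2B}\int\sum_i2^{-i/2}F_i\,dp\le\frac{CG^2}{\gamma^2B}\int F\,dp.$$

The last integral equals $\sum_kD(z_{k-1},z_k)$.

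**Step 4: The remaining variance.** Let $Z=P(z_0)+\sum_kD(z_{k-1},z_k)$, so that $P(z_k)\le Z$ for every $k$. By (3), the mean squared error of $v_0$ is at most $2G^2\mathbb EZ/(\gamma^2B)$.

Since $L2^\nu\rho\le G2^{\nu-J}$, we have $\int\|\psi_k\|^2dp\le G^24^{\nu-J}Z/\gamma^2$. The mean squared error of $\hat\psi_k$ is therefore at most $2^{-(J-\nu)/2}G^2\mathbb EZ/(\gamma^2B)$. Each estimate includes at most one node per level, so these terms sum geometrically. This proves the error bound.

**Step 5: Cost.** The expected pool size is at most $2n\sum_{i,r}\lambda_{i,r}=O(B)$. The fresh batches contain

$$B+\sum_{\nu<J}2^{J-\nu-1}\lceil B2^{-3(J-\nu)/2}\rceil=O(B)$$

tasks. Apart from sign tests, every task is called at most twice. It remains to count the calls made for sign tests.

Fix a node $k$ of level $\nu$ and a tier $i\le(J-\nu)/2$. The remaining elements of that tier with $2^{\nu+i}\le k-t<2^{\nu+i+1}$ have conditional intensity at most $C(B/n)2^{\nu+i/2}p(d\tau)$.

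Deciding a claim requires at most $2^{i+2}$ signs. Each is taken at an $\mathcal H_k$-measurable point within distance $b=2^{\nu+i+2}\rho$ of the element's first call. The linearization errs by at most $Lb^2/2$, so a call is needed only if the true margin satisfies $|m|\le Lb^2$. This event has $p$-measure at most

$$2\beta Lb^2\le2\gamma b^2/R^2\le32\gamma\,4^{\nu+i-J}.$$

There are $n/2^{\nu+1}$ nodes of level $\nu$. The expected number of these calls is thus at most

$$C\gamma B\sum_{\nu<J}4^{-(J-\nu)}\sum_{i\le(J-\nu)/2}2^{7i/2}\le C'\gamma B\sum_{j\ge1}2^{-j/4}=O(\gamma B).\qquad\blacksquare$$

### C.5 Proof of Theorem 4.2

Note that $\rho\le R/120\le G/(120L)$. Let $\Psi_k^*$ be the minimum of $\Psi$ on the closed ball of radius $3\rho/4$ about $z_k$. Put $\Gamma_k=\Psi(z_k)-\Psi_k^*$ and $e_k=v_k-\nabla\Psi(z_k)$. Write $\operatorname{av}$ for $\frac1K\sum_{k<K}\mathbb E$, and define

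$$X=\max\Big\{2,\ \frac{\operatorname{av}[\Psi(z_{k+1})-\Psi_k^*]}{L\rho^2}\Big\}.$$

This is finite because $\Psi$ is Lipschitz. We bound the sampling errors in terms of $X$, and then $X$ in terms of those errors.

**Step 1: Turnover and selected mass.** Telescoping and $K\ge\Delta/(L\rho^2)$ give

$$\operatorname{av}\Gamma_k\le(X+1)L\rho^2. \tag{11}$$

Apply Proposition 1 to $z_k,z_{k+1}$. Its point $\bar z$ is within $3\rho/4$ of $z_k$, so $\Psi(\bar z)\ge\Psi_k^*$. Jensen's inequality and $\beta L\le\gamma/R^2$ give

$$\operatorname{av}D(z_k,z_{k+1})\le\sqrt{8\beta\gamma L\rho^2(2X+5/4)}\le5\sqrt X\,\gamma\rho/R. \tag{12}$$

Raising the threshold $Gs$ by $b=L\rho^2$ also stays within that ball. It changes $\Psi$ by at most $b-b(P(z_k)-\beta b)/\gamma$. Since $\beta b\le\gamma$, we get $P(z_k)/\gamma\le2+\Gamma_k/(L\rho^2)$. Together with (4), (11) and (12), this yields

$$\operatorname{av}P(z_k)\le3X\gamma,\qquad \operatorname{av}\mathrm d(z_k,z_{k+1})\le8XG\rho/R. \tag{13}$$

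**Step 2: Tracking error.** In one run of the tracker, the initial mass is at most the average mass plus the total turnover. Averaged over runs, the expectation in Proposition 2 is therefore at most

$$3X\gamma+10\sqrt X\gamma n\rho/R\le11X\gamma.$$

By the choice of $B$,

$$\operatorname{av}\|e_k\|\le\sqrt X\,L\rho. \tag{14}$$

**Step 3: The follower's progress.** Let $y$ attain $\Psi_k^*$ and put $y'=y+(2L\rho^2/G)\mathbf e$. Then $\|y'-z_k\|\le\rho$, so projection gives

$$\langle v_k+\zeta_j,w_{j+1}-y'\rangle\le\frac{\|w_j-y'\|^2-\|w_{j+1}-y'\|^2-\|w_{j+1}-w_j\|^2}{2\eta}.$$

Add $\langle v_k+\zeta_j,w_j-w_{j+1}\rangle$ to both sides and sum over $j$. On the right, the $v_k$ terms telescope and Young's inequality handles the $\zeta_j$ terms:

$$\sum_j\langle v_k+\zeta_j,w_j-y'\rangle\le\frac{\rho^2}{2\eta}+\rho\|v_k\|+\frac\eta2\sum_j\|\zeta_j\|^2.$$

The conditional mean of $v_k+\zeta_j$ is $\nabla\Psi(w_j)+e_k$. Use (8) with $b=2L\rho^2$, then (4) and the uniform choice of $z_{k+1}$:

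$$\mathbb E[\Psi(z_{k+1})-\Psi_k^*]\le2L\rho^2+2\rho\,\mathbb E\|e_k\|+\frac{\rho^2}{2\eta M}+\frac{\rho\,\mathbb E\|v_k\|}M+\frac{\eta G}\gamma\mathbb E\,\mathrm d(z_k,z_{k+1}).$$

By (3) and (13), $\operatorname{av}\|v_k\|\le\operatorname{av}\|e_k\|+5XG$. Also $M\ge32G/(L\rho)\ge1$. Averaging over $k$ and inserting (13) and (14) gives

$$X\le2+3\sqrt X+\tfrac12+\tfrac5{32}X+\tfrac14X.$$

Hence $X\le36$, and (11) gives $\operatorname{av}\Gamma_k\le37L\rho^2$.

**Step 4: A small gradient.** Write $a_j=\|\nabla\Psi(y_j)\|$ and $\xi_j=\|\hat g_j-\nabla\Psi(y_j)\|$. By (5),

$$\Psi(y_{j+1})\le\Psi(y_j)-\eta'a_j+2\eta'\xi_j+\tfrac12\eta'^2(H+La_j/G).$$

By (3) and the choice of $B$, $\mathbb E[\xi_j\mid y_j]\le L\rho(1+a_j/G)$. Since $\eta'H\le L\rho$ and $L\eta'\le L\rho\le G/120$,

$$\mathbb E\Psi(y_{j+1})\le\mathbb E\Psi(y_j)-\eta'\big(\tfrac23\mathbb Ea_j-3L\rho\big).$$

All these points lie within $n'\eta'=3\rho/4$ of $y_0$, so the total expected decrease is at most $37L\rho^2$. It follows that $\frac1{n'}\sum_j\mathbb Ea_j\le80L\rho$. By (7),

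$$\mathbb E\|\nabla\Phi(\hat\theta)\|\le80\sqrt2L\rho\le\varepsilon.$$

**Step 5: Cost.** Each run of the tracker uses $O(B)$ tasks and $O(\gamma B)$ repeat calls in expectation. During that run, the follower uses $n\lceil M\rceil=O(B)$ tasks, each called twice.

We have $\varepsilon R\le LR^2\le G^2/L\le\Delta$. Therefore both $K/n$ and $n'$ are $O(\Delta/(\varepsilon R))$. Multiplying by $B=O(G^2/(\gamma\varepsilon^2))$ proves both counts. ∎

### C.6 Proof of Theorem 4.3

Auxiliary notation in this subsection is local. We hide $T$ sign vectors of length $k$. They must be found in order, and one call reveals only one sign of the current vector.

**Step 1: The chain.** Let $T\le k$, and draw independent uniform *keys* $u_1,\dots,u_T\in\{\pm k^{-1/2}\}^k$. The variables are $x=(x_1,\dots,x_T)$ and $y$, with all blocks in $\mathbb R^k$.

Fix a smooth radial function $Q$ with $Q(0)=0$. Choose its radial derivative to be concave and nondecreasing, equal to $t$ on $[0,3]$ and to $4$ on $[5,\infty)$. Put $\pi=\nabla Q$. Then

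$$\|\pi\|\le4,\qquad\|D\pi\|\le1,\qquad\|D^2\pi\|\le C,\qquad Q(v)\ge3\|v\|-9/2.$$

Use fixed smooth nonincreasing cutoffs with values in $[0,1]$ as follows.

- $g_j$ is a function of $\|x_j-u_j\|$, equal to $1$ up to $1/8$ and to $0$ from $1/4$. Set $g_0=1$.
- $h_j$ is a function of the same distance, equal to $1$ up to $3/8$ and to $0$ from $1/2$.
- $\omega(0)=1$, and $\omega=0$ on $[1,\infty)$.

Define

$$a_j=g_{j-1}\,\omega\Big(\sum_{l\ge j}h_l\Big),\qquad A=\sum_ja_ju_j,\qquad V=\sum_ja_j\pi(x_j).$$

For $j\ge2$, $h_{j-1}=1$ near the support of $a_j$, so all earlier $a_l$ vanish there. The supports are thus disjoint. In particular, $\|A\|\le1$, $\sqrt k|A_i|\le1$ and $\|V\|\le4$.

Each $h_l$ is nonnegative with bounded Hessian, so $\|\nabla h_l\|^2\le Ch_l$. The $h_l$ depend on different blocks. Hence $\sum_{l\ge j}h_l$ has bounded Hessian, and bounded gradient wherever it is at most one. It follows that the first two derivatives of $a_j$, $A$, $V$ and $\sqrt kA_i$ have operator norm at most $C$.

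Set

$$f=\sum_j\Big[Q(x_j)-g_{j-1}^2\big(\langle u_j,\pi(x_j)\rangle+4\big)\Big],$$

$$W=f+Q(y-V)+\sum_ja_j^2\Big(\langle u_j,\pi(x_j)\rangle+\tfrac12\Big).$$

The last sum equals $\langle A,V\rangle+\|A\|^2/2$. Since $f$ couples only adjacent blocks, $\|\nabla W\|\le C\sqrt T$ and $\|\nabla^2W\|\le C$.

**Step 2: The tasks.** Put $\theta=r(x,y)$. An *informative* task has loss $\varepsilon'r\bar\ell(x,y)$, where $r$ and $\varepsilon'$ are chosen below. All other tasks have $\theta$-independent losses, uniform on a sufficiently low interval of length $2/\beta$ that does not depend on the keys.

*Case I.* Informative tasks have mass $2\gamma$. They carry independent uniform $i\in[k]$, $\sigma\in\{\pm1\}$ and $U\in[-2,2]$. For a small $\delta\in(0,1)$, set

$$\bar\ell=W-\frac1{2\delta}\sum_ja_j^2+\frac2\delta(\sigma\mu_i+U),\qquad \mu_i=\sqrt k(\delta y_i-A_i).$$

The last term is symmetric with a continuous law, and the preceding terms are bounded below. So the tail is the upper half of the informative tasks. We have $\mathbb E|\mu+U|=1+[\mu^2-(|\mu|-2)_+^2]/4$. The normalized CVaR is therefore $W+Y+2/\delta$, where

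$$Y=-\langle A,y\rangle+\frac\delta2\|y\|^2-\frac1{2\delta k}\sum_i(|\mu_i|-2)_+^2.$$

*Case II.* Informative tasks have mass $\gamma$ and carry a uniform $i\in[k]$. Set

$$\bar\ell=W-3kA_i\,\pi_i(y/3)+U,$$

where $\varepsilon'rU$ is independent and uniform on $[-1/\beta,1/\beta]$. These losses are bounded below, so the tail consists of all informative tasks. The normalized CVaR is $W+Y$, with $Y=-\langle A,3\pi(y/3)\rangle$.

In both cases,

$$Y(x,0)=0,\qquad\|\nabla_yY\|\le2,\qquad\|\nabla(Y+\langle A,y\rangle)\|\le C\delta\ \text{ for }\|y\|\le7. \tag{15}$$

In Case II the last gradient is zero. In Case I, $\sqrt k\,\partial_{y_i}Y$ equals $\mu_i$ clipped to $[-2,2]$, which gives the second claim. The first and third follow from

$$(|\mu_i|-2)_+\le\min\{\delta\sqrt k|y_i|,\ \delta^2ky_i^2\},$$

using the first bound for the $y$-gradient and the second for the $x$-gradient.

By (15) and the lower bound on $Q$, we have $W+Y\ge-8T-21$. At the origin, $W+Y=-7/2$. Start at $\theta_0=0$ with a threshold that selects exactly the tail. In both cases this threshold can be chosen independently of the keys. The initial gap is then at most $29T\varepsilon'r$.

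**Step 3: The gradient is large before the last key is found.** Say that a point *touches* key $j$ if $\|x_j-u_j\|\le3/4$. Suppose it does not touch key $T$, and let $j$ be the first index with $\|x_j-u_j\|>1/8$. Then $g_{j-1}=1$, and

$$\nabla_{x_j}f=\pi(x_j)-D\pi(x_j)u_j-\big(\langle u_{j+1},\pi(x_{j+1})\rangle+4\big)\nabla_{x_j} (g_j^2),$$

with the last term absent for $j=T$. If $\|x_j\|\le3$, this is $x_j-u_j$ times a scalar that is at least one. Otherwise the last term vanishes and the norm is at least $2$. Thus $\|\nabla f\|\ge1/8$.

If $\|y-V\|>3$, then $\|\nabla_y(W+Y)\|\ge3-2=1$. Otherwise $\|y\|\le7$. With $w=y-V-A$, the gradient of $W-\langle A,y\rangle$ is then

$$\big(\nabla f-D(V+A)^\top w,\ w\big),$$

whose norm is at least $\|\nabla f\|/C$. By (15), there are absolute $c_1,\delta_0>0$ such that $\|\nabla(W+Y)\|\ge c_1$ whenever $\delta\le\delta_0$.

Set $\varepsilon'=3\varepsilon/c_1$. Then $\|\nabla\Phi\|\ge3\varepsilon$ at every point that does not touch key $T$.

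**Step 4: Scaling.** By Step 1 and $T\le k$, there is an absolute $C_1\ge1$ with the following property. In Case I, $\|\nabla\bar\ell\|\le C_1(\sqrt k+1/\delta)$ and $\|\nabla^2\bar\ell\|\le C_1/\delta$. In Case II, both norms are at most $C_1\sqrt k$. Take

$$k=\big\lfloor(G/(2C_1\varepsilon'))^2\big\rfloor,\qquad T=\big\lfloor\Delta/(29\varepsilon'r)\big\rfloor.$$

If $\sqrt{C_1\gamma/(\beta L)}\le G/(2L)$, use Case I with $r=\sqrt{C_1\gamma/(\beta L)}$ and $\delta=C_1\varepsilon'/(Lr)$. The losses are $L$-smooth, with Lipschitz constant at most $G/2+Lr\le G$. The uniform noise has width $8\varepsilon'r/\delta=8\gamma/\beta$, so informative tasks contribute density at most $\beta/4$.

Otherwise use Case II with $r=G/L$. The losses are again $G$-Lipschitz and $L$-smooth, and informative tasks contribute density at most $\beta/2$.

In both cases the total density is at most $\beta$, and $R\le r\le2\sqrt{C_1}R$. The hypotheses give

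$$\varepsilon\le cLR\le cG,\qquad \varepsilon R\le c\Delta,\qquad \Delta/(\varepsilon R)\le cG^2/\varepsilon^2.$$

For small $c$, it follows that $\delta\le\delta_0$ in Case I, that $1\le T\le k$, and that $k$ exceeds any prescribed constant. Assumption 1 holds, and $kT=\Omega(N_*)$.

**Step 5: Information.** Suppose a point touches no key of index at least $j$. Near it, the loss is unchanged if we replace $g_l$ and $h_l$ by zero for all $l\ge j$. After this replacement, $a_j=g_{j-1}$ and $a_l=0$ for $l>j$. The two terms of $W$ containing $u_j$ cancel. The resulting *truncated loss* depends on the keys only through $u_1,\dots,u_{j-1}$ and the single coordinate $u_{j,i}$.

Put $n=\lfloor k/4\rfloor$. Simulate the algorithm for up to $T$ phases, each consisting of $n$ informative calls. In phase $j$, reveal $u_1,\dots,u_{j-1}$. Answer each informative call with the truncated loss, revealing the one coordinate of $u_j$ it needs. Calls on other tasks reveal nothing about the keys. Unrevealed signs remain independent and uniform.

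Consider a point $x$ chosen in phase $j$ and a key $l\ge j$. Touching requires

$$\langle x_l/\|x_l\|,u_l\rangle\ge\sqrt7/4>0.66.$$

The revealed coordinates contribute at most $\sqrt{n/k}\le1/2$. By Hoeffding's inequality, touching has conditional probability at most $e^{-k(0.16)^2/2}\le e^{-k/80}$. The same bound applies to the simulated output and key $T$. For large $k$, the probability of any such event is at most

$$(nT+1)Te^{-k/80}\le k^3e^{-k/80}\le1/4.$$

Outside these events, the real and simulated runs coincide until the algorithm makes more than $nT$ informative calls.

Now suppose $\mathbb E[\gamma N+N']\le nT/16$ on every instance. Each new task is informative with probability at most $2\gamma$. The expected number of informative calls is thus at most $\mathbb E[4\gamma N+N']\le nT/4$. By Markov's inequality, it exceeds $nT$ with probability at most $1/4$.

With probability at least $1/2$, the real output therefore does not touch key $T$. Step 3 gives $\mathbb E\|\nabla\Phi(\hat\theta)\|\ge3\varepsilon/2$ on average over the keys, and hence for some fixed keys. This contradicts the assumed accuracy. Since $nT=\Omega(N_*)$, the theorem follows. ∎
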